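# Two Calibrations or Never: The Hardness of Choosing Blocks and Weights in Max-Product Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Subproblem-tree calibration (STC) leaves two choices open in every step: which tree of messages to update, and which optimal state of that block to move to. We show that no polynomial-time strategy can compete with the best choices unless P = NP. For every fixed $\varepsilon\in(0,1/2)$, starting from zero messages, it is NP-hard to distinguish instances on which (a) two STC steps close the entire duality gap, from those on which (b) no sequence of exact tree updates, of any length, closes more than an $\varepsilon$ fraction of it. The instances are pairwise MRFs with three labels and a tight LP relaxation, decomposed into trees of at most six variables. Choosing only the update order is already hard, and so is choosing only the allocation weights. For STC updates, the same gap holds on the Bethe cluster graph. We also show that deciding whether any one tree improves the dual is NP-complete, and we correct the published fixed-point characterization of STC.

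## 1. Introduction

MAP inference in MRFs is commonly approached through the dual of an LP relaxation. MPLP (Globerson & Jaakkola, 2007), max-sum diffusion (MSD) (Werner, 2007), TRW-S (Kolmogorov, 2006) and tree-BCD (Sontag & Jaakkola, 2009) optimize this dual exactly over one block of messages at a time. They can stop short of the optimum, and where they stop depends on the updates chosen.

Wang & Koller (2013) made these choices explicit. Their STC algorithm accepts any tree of subproblems as a block, and uses *allocation weights* to select among the block's optimal states. They observed that both choices affect the final bound, and closed by asking for principled, adaptive strategies for making them.

There are heuristics for selecting trees (Tarlow et al., 2011) and dominance criteria for block optimizers (Tourani et al., 2020). Werner et al. (2020) proved that the relative interior rule eventually makes *some* progress whenever any rule can, and Voráček & Werner (2024) proved convergence for several averaging methods. These results do not say how much of the attainable progress an efficient strategy can secure.

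The closest lower bound we know is due to Cooper & Schiex (2004): finding the best soft arc consistent closure with integer costs is NP-hard. With fractional, simultaneous cost moves, the best bound is given by an LP (Cooper et al., 2010). Sontag et al. (2012) proved hardness for a different choice, that of a cycle with which to tighten the relaxation.

In our setting messages are real, and the relaxation is fixed and tight. We construct instances with the following properties:

1. Either two STC steps reach the optimum, or every sequence of exact tree updates leaves almost the whole gap open. Deciding which is NP-hard, although optimal primal and dual solutions are known explicitly.
2. Each of the two choices is hard by itself.
3. A single spanning-tree update at the start can trap all later updates, on an instance that the smallest blocks nearly solve.

For STC updates we also treat slightly perturbed costs and the Bethe cluster graph. Finally, we show that two fixed-point conditions stated to be equivalent by Wang & Koller differ, and that one of them is coNP-complete to test.

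## 2. Background

### 2.1. MAP inference, dual decomposition, and subproblem trees

We work with costs, the negatives of potentials, so the dual is maximized. A decomposition writes the MRF cost as a sum over $N$ subproblems, each with its own copy of its variables. The *subproblem multi-graph* (SMG) joins two subproblems by one edge for every MRF node or edge that they share. A message on an SMG edge is a function of the shared variables, added to one endpoint and subtracted from the other. If $f_c$ is the cost of subproblem $c$ including messages, then

$$D=\sum_c \min f_c$$

is a lower bound on the minimum cost. Constant messages affect neither $D$ nor any minimizer, so we treat messages up to constants.

For a forest $T$ in the SMG, let $\operatorname{val}(T)$ be the minimum of $\sum_c f_c$ over assignments to all subproblems that agree on the edges of $T$. We call the minimizers *$T$-optimal*. Messages on $T$ cancel in this sum, and enlarging $T$ cannot decrease $\operatorname{val}(T)$.

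### 2.2. Exact updates and STC

An *exact update* on a tree $T$ replaces the messages on $T$ by any values that maximize $D$. Dynamic programming shows that the maximum is $\operatorname{val}(T)$ (Wang & Koller, 2013, Proposition 1). Hence:

$$\text{after an exact update on } T,\text{ every } T\text{-optimal assignment minimizes every } f_c. \tag{1}$$

A *run* is a finite or infinite sequence of exact updates starting from zero messages.

STC performs a particular exact update. In a *transfer*, one subproblem sends fractions $\lambda_e\ge0$ of its min-marginals along incident edges $e$, with $\sum_e\lambda_e\le1$. The upstream pass of STC sends whole min-marginals toward a root. The downstream pass returns fractions determined by the allocation weights. In both its sequential and parallel versions, an STC step consists of at most $2N$ transfers.

We use two special cases. With all weight on the root, the downstream pass sends nothing. With uniform weights on a single edge, STC averages the two min-marginals.

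## 3. The Lower Bound

### 3.1. Races, circuits, and ladders

Let $\Phi$ be a nonempty CNF formula with $m$ clauses, each having one to three literals on distinct variables. Assume that every variable occurs at most three times, and with both signs. Satisfiability of such formulas is NP-complete, by a linear-size reduction from 3-SAT (Tovey, 1984) followed by removal of pure literals.

As in the classical reduction to Clique, $\Phi$ is satisfiable exactly when one can choose a literal occurrence in each clause with no two complementary. Let $R$ be the number of complementary pairs of occurrences, so $1\le R\le2m$.

Every shared variable in our decomposition is binary and belongs to exactly two subproblems, its *producer* and its *consumer*. We call it a *wire* and identify it with its SMG edge. The message on wire $w$ adds $\delta_w w$ to the consumer and subtracts it from the producer. With private variables minimized out, the subproblems are as follows.

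| Type | Inputs | Outputs | Cost without messages |
|---|---|---|---|
| source | none | $s$ | $2s$ |
| relay | $s$ | $p$ | $2p(1-s)$ |
| race | $p,q$ | $o,o'$ | $\rho=(1-p)+(1-q)+o(1-p)q+o'p(1-q)$ |
| AND gate | $x,y$ | $z$ | $z(1-x)(1-y)$ |
| OR gate | $x,y$ | $z$ | $(z+1-x-y)_+$ |
| buffer | $x$ | $z$ | $z(1-x)$ |

**Definition 1 (The instance $I(\Phi,L,\ell)$).** For $L,\ell\ge1$, connect four parts.

- **Races.** For each complementary pair, create a race. Each of the two occurrences *owns* one of its outputs. Each input is fed by its own *fuse*, a source followed by a relay. The fuse of $p$ *matches* $o$, and that of $q$ matches $o'$.
- **Circuit.** For each occurrence take the AND of the outputs it owns. For each clause take the OR of its occurrences. Then take the AND of all clauses. Use trees of two-input gates, with no gate when there is one argument. Call the final wire $u_0$.
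- **Ladder.** For $j=1,\dots,L$, create
$$A_j=(v_j+t_j-u_{j-1})_+,\qquad B_j=(u_j+1-t_j-v_j)_+ .$$
Here $A_j$ produces $v_j,t_j$ and $B_j$ produces $u_j$. Both are OR gates, with $A_j$ reading $1-t_j$ as its second argument.
- **Tail.** Feed $u_L$ into a chain of $\ell$ buffers, the last of which has a private output.

Intuitively, a signal is a cost on label 1. A race prefers $p=q=1$, while each fuse pushes its wire toward 0. The race can originate a signal on $o$ only while $(p,q)=(0,1)$ is optimal, and on $o'$ only while $(1,0)$ is. Exact updates cannot undo the effect of a fuse, so they must choose between the two outputs. The circuit checks these choices. The ladder contains almost all of the duality gap, and releases it only when a signal arrives.

**Proposition 1.** *The instance is a pairwise MRF with at most three labels, maximum degree three and costs in $\{0,1,2\}$. Its $N=\Theta(m+L+\ell)$ subproblems are trees of at most six variables. Initially $D=0$. The minimum cost and the dual optimum both equal*

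$$\Gamma=2R+L-1,$$

*and optimal primal and dual solutions can be written down in polynomial time.*

All proofs are in the Appendix.

### 3.2. Runs that get stuck

**Proposition 2 (Trapping).** *If $\Phi$ is unsatisfiable, every run has $D\le2R$ at all times. For every $\Phi$, the same bound holds for every run whose first tree spans the SMG.*

This allows arbitrary block optimizers, including those that no allocation weights can produce.

### 3.3. Choosing trees and allocation weights

**Proposition 3 (Escape).** *Suppose $\Phi$ is satisfiable.*

*(a) Two STC steps reach $D=\Gamma$.*

*(b) For an order of the wires computable in polynomial time, one sweep of single-wire STC steps with suitable weights in $\{0,1\}$ reaches $D\ge L$.*

*(c) Let $0<\varepsilon<1$ and $\ell\ge C(m+L)/\varepsilon$, where $C$ is an absolute constant. A suitable sequence of $O(N^3/\varepsilon)$ single-wire steps with uniform weights reaches $D\ge(1-\varepsilon/2)L$.*

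In (b) only the weights depend on a satisfying assignment. In (c) only the order does, and each step is the averaging step of TRW-S.

### 3.4. Perturbed costs

The ladder relies on ties. Breaking them slightly does not give STC a quick way out.

**Proposition 4.** *Change each subproblem's cost function by at most $\eta$ in the maximum norm, and start from zero messages. If $\Phi$ is satisfiable, two STC steps reach $D\ge\Gamma-3N^2\eta$. Otherwise, any $k\ge1$ STC steps leave $D\le2R+3kN^2\eta$.*

For $\eta=2^{-N}$, the separation therefore lasts for exponentially many steps.

### 3.5. Bethe cluster graph

In the Bethe cluster graph, the subproblems are the MRF's nodes and edges, and each edge is linked to its two endpoints. MPLP and MSD are instances of STC on this graph.

**Proposition 5.** *From $\Phi$ and $L$ one can construct a pairwise MRF of size $\Theta(m+L)$, with at most three labels, maximum degree three and costs in $\{0,1,2\}$, with the following properties. Its Bethe dual starts at $0$ and is tight, with optimum $\Gamma$. If $\Phi$ is satisfiable, two STC steps on Bethe trees reach $\Gamma$. Otherwise every sequence of such steps, with any allocation weights, has $D\le2R$.*

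### 3.6. Fixed-point characterization

**Definition 2.** A state satisfies *weak tree agreement* (WTA) if each subproblem has a nonempty set of minimizers such that, on every SMG edge, the two sets have the same projection. It satisfies *WTA2* if $\operatorname{val}(T)=D$ for every tree $T$ in the SMG.

WTA is preserved by exact tree updates (Kolmogorov, 2015). Wang & Koller state that STC preserves WTA2, and that WTA2 is equivalent to WTA (their Propositions 11 and 12). Both statements fail for three binary variables with edge subproblems

$$f_{12}=x_1+x_2,\qquad f_{13}=[x_1\ne x_3],\qquad f_{23}=[x_2=x_3].$$

The SMG is a triangle. Deleting any edge permits an agreeing assignment of cost zero, so WTA2 holds. WTA fails, because $x_1=x_2=0$ forces both $x_3=0$ and $x_3=1$. Moreover, one STC step moves the term $x_1$ into $f_{13}$, after which the other two edges form a tree of value 1.

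The difference is also computational. For subproblems of bounded size, WTA can be tested in polynomial time by arc consistency.

**Proposition 6.** *Deciding whether some single tree update improves $D$ is NP-complete, even with three labels, tree subproblems of at most four variables, and a state that violates WTA. Thus testing WTA2 is coNP-complete.*

Unless P = NP, the best one-step gain therefore cannot be approximated within any factor.

## 4. Consequences for Strategies

A *strategy* is a deterministic algorithm that reads an instance and outputs a run.

**Proposition 7 (Main result).** *Fix $\varepsilon\in(0,1/2)$ and $\kappa\in(0,1)$, and consider the instances of Proposition 1.*

*(i) It is NP-hard to distinguish instances solved by two STC steps from instances on which every run has $D\le\varepsilon\Gamma$. Unless P = NP, no polynomial-time strategy exceeds $\varepsilon\Gamma$ on all instances of the first kind.*

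*(ii) Under the Exponential Time Hypothesis (ETH), no strategy with running time $2^{o(N)}$ does so.*

*(iii) The supremum of $D$ over all runs is NP-hard to approximate within a factor $N^{1-\kappa}$.*

*(iv) Part (i) also holds when the first kind consists of instances on which $(1-\varepsilon)\Gamma$ is reachable by choosing only the weights of a given sweep. It likewise holds for choosing only a polynomially long sequence of uniform single-edge steps.*

*Parts (i)–(iii) also hold on the Bethe cluster graph, with runs restricted to STC steps.*

**[Tightness]** Enumerating all pairs of rooted trees finds the two steps in time $2^{O(N)}$, matching (ii). Three labels are needed for such traps: for binary pairwise MRFs with tree subproblems, every WTA state is dual-optimal (Kolmogorov & Wainwright, 2005).

**[Block Size]** Take any satisfiable $\Phi$ with $L$ and then $\ell$ large. Every method that begins with a spanning tree closes at most an $\varepsilon$ fraction of the gap. This includes STC with random spanning trees. Suitably ordered single-edge averaging closes a $1-\varepsilon$ fraction. This separation needs no complexity assumption.

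## 5. Conclusion

The flexibility of STC can make the difference between almost no progress and an exact solution in two steps, but exploiting it is NP-hard. Unless P = NP, a polynomial-time method with a comparable guarantee must restrict the instances or go beyond exact tree updates, for example by smoothing.

Our results are worst-case statements about the given initial decomposition. Propositions 4 and 5 concern STC updates, and we do not claim them for arbitrary block optimizers.

## Appendix

Write $\operatorname{clip}(a)=\min(2,\max(0,a))$. The *slope* of a function of a binary variable is its value at 1 minus its value at 0. A relay's min-marginal on $p$ has slope $\operatorname{clip}(\delta_s)-\delta_p$.

A wire is *raised* at its producer if that copy is 1, and at its consumer if that copy is 0. Its copies agree exactly when it is raised at exactly one end. At either end, raising $w$ changes the message term by $-\delta_w$. If $b_0,b_1,b_2$ indicate which wires of a gate are raised, an AND gate costs $b_0b_1b_2$. An OR gate, including $A_j$ and $B_j$, costs $(b_0+b_1+b_2-1)_+$.

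### A.1. Proof of Proposition 1

Realize each gate as a star with a private center $h\in\{0,1,2\}$. Its $k$-th edge costs $[h=k]b_k$ for AND and $[h\ne k]b_k$ for OR. Minimizing over $h$ gives the required cost.

Realize a race with private variables $P,Q\in\{0,1,2\}$ and cost

$$g(P,Q)+2\big[p\ne[P=0]\big]+2\big[q\ne[Q=0]\big]+[P=1]o+[Q=1]o',$$

where $g(0,0)=0$, $g(1,0)=g(0,1)=1$, and $g=2$ elsewhere. For $(p,q)=(1,1),(0,1),(1,0),(0,0)$, the respective choices $(P,Q)=(0,0),(1,0),(0,1),(2,2)$ cost $\rho\le2$. All other choices cost at least 2. The structural claims follow, and every subproblem has minimum 0.

Set all circuit wires to 1, including the race outputs and $u_0$. Set $v_1=1$ and all other wires to 0. Each race costs 2, each $B_j$ with $j\ge2$ costs 1, and everything else costs 0. The total is $\Gamma$.

For the dual, put $\delta=2$ on fuse wires and $\delta=1$ on $u_{j-1},v_j,t_j$ for $1\le j\le L$, with all other messages zero. Each race has minimum at least 2, each $B_j$ at least 1, and the producer of $u_0$ at least $-1$. All other minima are nonnegative. So $D\ge\Gamma$. ∎

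### A.2. Silent outputs and dead wires

Three proofs share the following setup. Given an entire sequence of updates, we will designate at least one output of every race as *silent*. A clause is silent if each of its occurrences owns a silent output.

If no clause is silent, choose in each clause an occurrence owning no silent output. No two of these are complementary, so $\Phi$ is satisfiable. Hence an unsatisfiable formula has a silent clause.

Given a silent clause, pick one silent output for each of its occurrences. Call a wire *dead* if it lies on a directed path from a picked output to $u_0$, or in the ladder or tail. A race has at most one dead wire. An OR gate with a dead wire has three. An AND gate with a dead wire has two, its output and one input.

For every gate or buffer with a dead wire, the cost without messages therefore satisfies:

- **(Z1)** It is zero whenever at most one dead wire is raised.
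- **(Z2)** It does not increase if we raise a dead wire and lower one other raised dead wire, when there is one.

Finally, set the circuit wires other than $u_0$ to 1, and set $B_j$'s copy of $t_j$ to 1 for each $j$. Set all other copies to 0. Evaluating this assignment gives, in every state,

$$D\le2R+\sum_j\delta_{t_j}. \tag{2}$$

### A.3. Proof of Proposition 2

Fix a run with trees $T_1,T_2,\dots$. Consider a fuse with wires $s,p$ just before step $k$. Minimize over its source and relay, subject to agreement on $T_k$. Together with the race's message term, they contribute a constant plus $e_p\,p$, where $p$ is the race's copy and

$$e_p=\begin{cases}\delta_p&p\notin T_k,\\ \operatorname{clip}(\delta_s)&p\in T_k,\ s\notin T_k,\\ 2&p,s\in T_k.\end{cases}$$

Let $\tau_p$ be the first step with $p\in T_k$ and $e_p>1$, or $\infty$ if there is none. Declare $o'$ silent if $\tau_p\le\tau_q$, and $o$ silent if $\tau_q\le\tau_p$.

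If $\Phi$ is unsatisfiable, there is a silent clause. If $T_1$ is spanning, it contains all fuse wires, because they are bridges. Then every $\tau$ equals 1 and every clause is silent.

In either case we prove by induction that $\delta=0$ on all dead wires. By (2), this suffices. Assume it holds in every state before step $k$. In a race with a dead output, use symmetry to call that output $o'$. Let $s,p$ and $s',q$ be the wires of its fuses.

**Claim 1. If $k<\tau_p$, then $e_q\le1$ at step $k$.**

We have $k<\tau_q$, so the claim holds by definition if $q\in T_k$. Otherwise $e_q=\delta_q$, which is either zero or was last set at a step $i<k$. At that step $e_q\le1$, so $s'\notin T_i$ and $\operatorname{clip}(\delta_{s'})\le1$.

Apply (1) to a $T_i$-optimal assignment. If it has $q=0$, optimality in the relay gives $\delta_q\le\operatorname{clip}(\delta_{s'})\le1$. If it has $q=1$, setting $q=o'=0$ increases $\rho$ by at most 1. Since $\delta_{o'}=0$, optimality in the race gives $\delta_q\le1$.

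**Claim 2. If $k\ge\tau_p$, then $e_p\ge1$ at step $k$.**

It suffices to show that whichever of $s,p$ lie outside the current tree have $\delta\ge1$. This holds at step $\tau_p$. Suppose it holds at a step $i<k$. We show that $\delta_s,\delta_p\ge1$ afterwards, by applying (1) to a $T_i$-optimal assignment. Note first that if $s\in T_i$ and $s=1$, optimality in the source gives $\delta_s\ge2$.

- *The relay's copy of $p$ is 0.* If $p\in T_i$, setting $p=1$ and $o'=0$ in the race decreases $\rho$ by at least 1. So $\delta_p\ge1$ whether or not $p\in T_i$. If $s\in T_i$ and $s=0$, comparison with $(s,p)=(1,1)$ in the relay gives $\delta_s\ge\delta_p\ge1$.
- *The relay's copy of $p$ is 1.* If $s\in T_i$ and $s=0$, comparison with $s=1$ in the relay gives $\delta_s\ge2$. So $\delta_s\ge1$ in all cases. Optimality in the relay then gives $\delta_p\ge\operatorname{clip}(\delta_s)\ge1$.

**The induction step.** We adapt the standard argument that tree updates preserve WTA (Kolmogorov, 2006; 2015). Take a $T_k$-optimal assignment. Suppose a race with dead output $o'$ has $(p,q)=(1,0)$. Change this pair to $(1,1)$ if $k<\tau_p$, and to $(0,0)$ otherwise, and reoptimize the fuses. The total cost changes by at most $e_q-1\le0$ or $1-e_p\le0$, respectively. We thus obtain a $T_k$-optimal assignment in which no race's cost depends on its dead output.

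Now reassign the copies of the dead wires in any way that agrees on $T_k$ and raises at most one dead wire at each subproblem. By (Z1), and because dead messages are zero, the result is still $T_k$-optimal.

Any such pattern at one subproblem extends to all of them. To see this, traverse the forest of dead wires in $T_k$ outward from that subproblem. At each new subproblem, raise the entering wire if agreement requires it, and raise no other dead wire. Treat other components likewise from arbitrary roots.

Given a dead wire $w$, apply this at its producer twice: once with no dead wire raised, and once with only $w$ raised. By (1), both patterns minimize the producer's cost after step $k$. Their costs differ by the new $\delta_w$, which is therefore zero. ∎

### A.4. Proof of Proposition 3

Choose a true occurrence in each clause. For every output owned by a chosen occurrence, take the wires of its matching fuse and its directed path through $u_0,v_1,u_1,\dots,u_L$ to the last buffer. Call the union $W$.

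No race is used twice, so $W$ is a tree directed toward the last buffer. Each AND gate on $W$ has both inputs in $W$, and each OR gate has exactly one.

While messages outside $W$ are zero, minimize out the wires outside $W$. An OR gate becomes a buffer. In a race entered through $p$, the choice $q=1$ is optimal, and the cost becomes

$$1+o(1-p)+(\delta_p-1)p-\delta_o o .$$

Put $y_w=\delta_w-1$ on the fuse wires of $W$, and $y_w=\delta_w$ on its other wires. Let $y_w^-$ be the least value of $y$ on the producer's inputs in $W$, or 1 for a source. Let $y_w^+$ be the value on the next wire of $W$, or 0 for the last wire. Evaluating sources, relays, buffers and AND gates gives two facts.

- **(S1)** If the producer's inputs in $W$ have $y\in[0,1]$, its min-marginal on $w$ has slope $y_w^--y_w$.
- **(S2)** If $0\le y^+\le y\le1$ throughout $W$, the consumer's min-marginal on $w$ has slope $y_w-y_w^+$.

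We also need a property of the ladder. Suppose $1\ge\delta_{u_{j-1}}\ge\delta_{v_j}\ge\delta_{u_j}\ge0$ and $\delta_{t_j}=0$. Since $a_+\ge\lambda a$ for $\lambda\in[0,1]$,

$$f_{A_j}\ge\delta_{v_j}t_j,\qquad f_{B_j}\ge\delta_{v_j}(1-t_j). \tag{3}$$

Both minima are zero, so updating $t_j$ increases $D$ by at least $\delta_{v_j}$.

**(a)** Let $T_1$ be the part of $W$ ending at $B_L$. Calibrate it with all weight on the root $B_L$. By (S1), this sets $y=1$ on $T_1$.

Let $T_2$ consist of the wires of $T_1$ strictly before $u_0$, all fuse wires, and all $t_j$. This is a forest. On an assignment agreeing on $T_2$, all messages before $u_0$ cancel or vanish. Each race with its fuses costs at least $\rho+2p+2q\ge2$, and the message on $u_0$ subtracts at most 1 from the circuit. By (3), the ladder costs at least $L$. Hence $\operatorname{val}(T_2)\ge\Gamma$. Extend $T_2$ to a spanning tree and calibrate it.

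**(b)** Sweep all wires other than the $t_j$, $u_L$ and the tail wires in topological order. Then update the $t_j$, and then the rest. Put all weight on the consumer, except on a source wire outside $W$, where it goes on the source.

In the first part of the sweep, fuses outside $W$ keep zero messages. So does a race output outside $W$, since the race has a minimizer indifferent to that output. A gate whose output is outside $W$ receives only zero messages, and sends a constant. By (S1), we reach the same state as after the first step of (a). There $D\ge0$ by monotonicity, and by (3) each $t_j$ adds at least 1.

**(c)** On each fuse of $W$, average $s$ and then $p$. This gives $\delta_s=\delta_p=1$, so $y=0$ throughout $W$. By (S1) and (S2), averaging $w\in W$ now performs

$$y_w\leftarrow(y_w^-+y_w^+)/2,$$

which preserves $0\le y^+\le y\le1$.

Let $n=|W|$ and $\gamma=\varepsilon/(n+1)^2$. As long as some update on $W$ increases its $y_w$ by at least $\gamma$, perform it. This stops within $n/\gamma=O(N^3/\varepsilon)$ steps.

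Now walk backward from the last wire to a source, always along an input of least value. In forward order, let the values on this path be $y_1,\dots,y_k$, and put $y_0=1$, $y_{k+1}=0$. The stopping rule gives $y_{i-1}-2y_i+y_{i+1}<2\gamma$. So $y_i+\gamma i(k+1-i)$ is concave in $i$.

The wire $u_L$ has index $k+1-\ell$, and $n\le\ell+O(m+L)$. For large enough $C$, concavity gives

$$\delta_{u_L}\ge\frac{\ell}{n+1}-\frac{\gamma(n+1)^2}{4}\ge1-\frac\varepsilon2 .$$

Every $\delta_{v_j}$ is at least this large. Averaging each $t_j$ and applying (3) finishes the proof. ∎

### A.5. Proof of Proposition 4

**Satisfiable case.** Use the trees of Proposition 3(a). Each upstream message is a difference of two subtree minima, so the perturbation changes it by at most $2N\eta$. There are fewer than $N$ such messages. Hence $\operatorname{val}(T_2)$ changes by at most $N\eta+2N^2\eta\le3N^2\eta$.

**Unsatisfiable case.** Number the individual transfers, and put $\sigma_i=2\eta i$. A transfer by $c$ replaces each incident $\delta_w$ by $(1-\lambda_w)\delta_w+\lambda_wG_{c,w}$. The *target* $G_{c,w}$ is the minimum of $f_c$ with $w$ raised minus its minimum with $w$ not raised, omitting $w$'s own message. The perturbation changes any target by at most $2\eta$.

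Redefine $\tau_p$ as the first time $i$ at which $\delta_s,\delta_p\ge1-\sigma_i$. Define silent outputs from these times as in A.3, and dead wires as in A.2. We prove the following at every time $i$, where the last two statements concern each race with dead output $o'$.

1. Every dead wire has $\delta_w\le\sigma_i$.
2. If $i\ge\tau_p$, then $\delta_s,\delta_p\ge1-\sigma_i$.
3. If $i<\tau_p$, then $\delta_q\le1+\sigma_i$.

They hold at time 0. Assume them at time $i-1$, and write $\sigma=\sigma_{i-1}$. The unperturbed targets obey these bounds:

- A gate's or buffer's target on a dead wire is at most $\sigma$, by (Z2).
- The race's target on $o'$ is at most $\sigma$. Indeed, a minimizer with $o'=0$ and $(p,q)=(1,0)$ can be moved to $(1,1)$ at cost $\delta_q-1$, or to $(0,0)$ at cost $1-\delta_p$.
- The race's target on $q$ is at most $1+\sigma$, and its target on $p$ is at least $1-\sigma$. These follow from the comparisons in Claims 1 and 2, since setting $o'=0$ increases its message term by at most $\sigma$.
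- A source's target is 2. A relay's targets on $p$ and $s$ are $\operatorname{clip}(\delta_s)$ and $\operatorname{clip}(\delta_p)$.

Statements 1 and 2 follow by convexity, with statement 2 holding by definition at $i=\tau_p$.

Suppose statement 3 fails at time $i<\tau_p\le\tau_q$. The sender must be the relay of $q$, with $\delta_{s'}>1$ before the transfer. Since $i-1<\tau_q$, we then had $\delta_q<1$. If its two fractions are $\lambda,\lambda'$, the new messages satisfy

$$\delta_{s'}^{\rm new}-\delta_q^{\rm new}\ge(1-\lambda-\lambda')(\delta_{s'}-\delta_q)-2\eta\ge-2\eta .$$

As $\delta_q^{\rm new}>1+\sigma_i$, both new messages exceed 1. This contradicts $i<\tau_q$.

After $k$ steps, $i\le2Nk$. Adding the perturbation to (2) and using $L\le N/2$ gives

$$D\le2R+N\eta+4LNk\eta\le2R+3kN^2\eta. \qquad ∎$$

### A.6. Proof of Proposition 5

Keep the circuit and ladder, realized by the stars of A.1. Delete the fuses and tail. Replace each race by a variable $r\in\{0,1,2\}$ with unary cost $(2,0,0)$ and two edges

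$$F(r,o)=(0,1,2)_r+[r=1]o,\qquad F'(r,o')=(0,2,1)_r+[r=2]o' .$$

These three costs sum to $(2,3+o,3+o')_r$, which has minimum 2. So the assignment of A.1, with $r=0$, still costs $\Gamma$. We call the edges of the Bethe graph *links*.

**Satisfiable case.** For each output owned by a chosen occurrence, take the MRF path from its $r$ through the circuit and $u_0,v_1,\dots,u_L$. These paths form a tree. Calibrate the corresponding Bethe tree with all weight on the node $u_L$. Since $F$ plus the unary cost is $(2,1+o,2)_r$, it sends slope 1 to $o$; the same holds for $F'$ and $o'$. Every gate on the tree passes this slope on.

Consider a ladder star, with label 0 assigned to its outgoing path variable $z$, label 1 to its incoming one, and label 2 to $t_j$. Its incoming edge sends $[h\ne1]$. Its outgoing edge retains

$$[h\ne0]z+[h\ne1]-z\ge[h=2].$$

Together with the third edge, of cost $[h\ne2]b_2$, this is at least $b_2$. That equals $t_j$ in $A_j$ and $1-t_j$ in $B_j$.

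Form a second forest from the first tree's links before the node $u_0$ and all links at race variables. For each $j$, add the path through $t_j$ joining the outgoing edges of $A_j$ and $B_j$. Each such path contributes at least 1. The races and circuit contribute at least $2R-1$, and all other costs are nonnegative. Calibrating a spanning tree containing this forest gives $\Gamma$.

For arbitrary $\Phi$, give the messages from the link into $u_0$ onward these same values, and set the others to zero. The same calculation shows that the dual is tight.

**Unsatisfiable case.** Declare $o'$ silent if the link $(r,F)$ is first used in a step no later than the link $(r,F')$. An unused link has time $\infty$. Treat $o$ symmetrically, and define dead wires as in A.2, including $u_L$.

Call the following labels *protected*: both labels of a dead wire, all labels of the center of an OR gate with dead wires, and the two labels of an AND center that correspond to dead wires.

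Consider a race with dead output $o'$. In each of the subproblems $F,r,F'$, take the terms depending on $r$ alone, and let $d$ be their value at 2 minus their value at 0. Initially $(d_F,d_r,d_{F'})=(2,-2,1)$. We show by induction over transfers that:

1. Every message is constant on the protected labels of its variable.
2. In each such race, $d_{F'}\ge0$.

Given statement 1, a transfer on a link at $r$ moves the corresponding fraction of the sender's $d$ to the receiver. Other transfers leave these numbers unchanged.

The first step to use a link at $r$ uses $(r,F)$. Before its upstream transfer on that link, the only possible transfer at $r$ is from $F'$ to $r$, which gives $(2,-1,0)$. The full transfer on $(r,F)$, in either direction, then makes all three numbers nonnegative. They remain so, which proves statement 2.

For statement 1, we check that every min-marginal is constant on protected labels.

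- A node with protected labels has no original cost, so its cost is a sum of messages.
- An edge of an OR gate with dead wires has constant messages and a zero in every row and column.
- In an AND gate with protected labels $0,1$, edge $k\in\{0,1\}$ costs $[h=k]b_k+\psi(h)$ with $\psi(0)=\psi(1)$. Its min-marginals are $\psi$ and the constant $\min\psi$. The third edge treats labels 0 and 1 identically.
- The min-marginal of $F'$ on $o'$ is constant, because $d_{F'}\ge0$ lets $r=0$ replace $r=2$.

Thus all messages on ladder links remain constant. Choose a zero entry independently in each ladder edge, and an agreeing assignment of cost $2R$ elsewhere. This gives $D\le2R$. ∎

### A.7. Proof of Proposition 6

A tree with $\operatorname{val}(T)>D$ is a certificate, so the problem is in NP.

For hardness, take only the races and circuit of Definition 1, without fuses. Replace each race by an edge subproblem of cost $o+o'$, and each OR gate by the path subproblem $z(2-x-y)$. Let $u_0$ be consumed by a subproblem of cost $1-u_0$. Then $D=0$.

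Zero cost forces all race outputs to 0. This propagates through the gates to $u_0=0$, whereas the last subproblem requires $u_0=1$. So WTA fails. If $\Phi$ is satisfiable, the same propagation works within the tree formed by the paths from the outputs of the chosen occurrences. That tree has positive value.

Conversely, let $T$ be any tree. Call a wire *anchored* if it and all wires after it belong to $T$. Give unanchored wires the truth value false and anchored race outputs the value true. Evaluate anchored gate outputs by Boolean AND and OR.

Assign 0 to both copies of a true wire, and 1 to both copies of an anchored false wire. For an unanchored wire, assign 1 to the consumer's copy if that consumer is the last subproblem or has an anchored output. Such a wire is not in $T$. Assign 0 to all remaining copies.

This assignment agrees on $T$, and costs zero unless $u_0$ is true. So $\operatorname{val}(T)>0$ implies that every clause has an occurrence whose outputs are all anchored. No two of these occurrences are complementary, since two anchored outputs of one race would create a cycle in $T$. Hence $\Phi$ is satisfiable. ∎

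### A.8. Proof of Proposition 7

Take $L=\lceil4R/\varepsilon\rceil$ and $\ell=\lceil C(m+L)/\varepsilon\rceil$. Then

$$N=O(m/\varepsilon^2),\qquad 2R\le\varepsilon\Gamma,\qquad (1-\varepsilon/2)L\ge(1-\varepsilon)\Gamma .$$

Propositions 2 and 3 give the gaps in (i) and (iv). A strategy as in (i) would decide satisfiability: run it for its time bound, and accept exactly when it outputs a run with $D>\varepsilon\Gamma$.

Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001). Since $N=O(m)$ for fixed $\varepsilon$, this proves (ii).

For (iii), take $\ell=1$ and $L=m^a$ with a fixed integer $a>1/\kappa$. Then $N=\Theta(L)$. The two cases differ by a factor $\Gamma/(2R)\ge L/(4m)$, which exceeds $N^{1-\kappa}$ for large $m$.

The statements for the Bethe cluster graph follow in the same way from Proposition 5. ∎
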